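# THE EXACT PRICE OF BYZANTINE CLIENTS AT PREDICTION TIME IN VERTICAL FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Byzantine-resilient vertical federated learning (FL) seeks the best regularized model on the features of the regular clients. A server that cannot identify these clients cannot evaluate that model, however well it was trained. We ask whether the server can still predict as well as the model does. With label feedback, it can: there is no error floor, for any number $B$ of Byzantine clients, and each client sends one scalar per sample. For Lipschitz losses, under a bound on the total feature energy and with no dominant sample, the attack multiplies the minimax regret by exactly $C_B=\mathbb E[Z^2\mid |Z|>t_B]$. Here $Z$ is standard normal and $\mathbb P(|Z|>t_B)=1/(B+1)$, so $C_1\approx1.857$ and $C_B\sim2\ln B$. We also characterize every achievable trade-off among the possible regular sets. The lower bounds allow randomization and unlimited communication.

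***Index Terms***— Vertical federated learning, Byzantine-resilience, prediction-time attacks, minimax regret

## 1. INTRODUCTION

In vertical FL, several clients hold different features of the same samples. Yuan, Wu and Ling [1] formulated this problem in the presence of Byzantine clients, which may send arbitrary messages. Their target is the $\ell_2$-regularized model on the features of the regular clients. By applying robust model aggregation [2] to the dual problem, they approach its weights up to a squared error of order $B^2N$, for $B$ Byzantine clients and $N$ samples.

This target raises a difficulty that horizontal FL does not have. A vertical model stays distributed after training, and each prediction is a sum of the clients' reports. To evaluate the target model, the server must add exactly the regular reports, and it does not know which ones they are. Even exact weights would not settle this.

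We therefore ask: *can the server's own predictions attain the optimal value of the problem in [1], and what exactly do the Byzantine clients cost?* Our results are as follows.

- We give a one-pass dual method whose predictions have no error floor. It needs no regular majority and no similarity or redundancy among clients. A vanishing fraction of the labels suffices.
- We show that $B$ Byzantine clients multiply the minimax regret by exactly $C_B$, whatever the number of regular clients.
- We show that the method, with one threshold per client, attains every regret guarantee that any protocol can attain. This covers an unknown $B$, unequal trust in clients, and known feature covariances.

**Related work.** In horizontal FL, heterogeneous data force an error floor [3, 4], and online gradient descent with standard robust aggregation has linear regret [5]. In vertical FL, prediction-time attacks are well documented [6, 7], and the defense in [8] relies on low-rank structure in the features. We know of no earlier minimax characterization for this setting.

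The closest ideas come from online learning. The influence limiter of Resnick and Sami [9] caps each rater's effect on a recommender by an earned reputation, at a cost logarithmic in the number of fake identities. Cutkosky [10] combines parameter-free learners by adding their predictions. Our server uses both ideas, which already suggest a price of order $\log B$. Our clients use minimax betting strategies [11] with Gaussian potentials [12], as in adversarial option hedging [13]. Sharp central-limit trade-offs for a single learner appear in [14]. These results do not give the optimal constant here, nor do they say whether treating clients separately loses anything.

We prove that it loses nothing. Independent fabricated features do not suffice for this: they give only $1+2/\pi\approx1.637$ when $B=1$. Our attack realizes, through a single stream of random labels, the maximally dependent couplings of [15, 16].

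## 2. PROBLEM FORMULATION

**Notation.** We write $[M]=\{1,\dots,M\}$ and $(t)_+=\max\{t,0\}$. The variable $Z$ is standard normal with density $\varphi$, and $g$ is a standard normal vector.

**Robust vertical FL benchmark.** Among $M$ clients, an unknown set $\mathcal R$ is regular. Client $m$ holds the features $x_{n,m}\in\mathbb R^{d_m}$ of sample $n$, and $X_m=[x_{1,m},\dots,x_{N,m}]$. Each loss $\ell_n=\ell(\cdot\,;y_n)$ is convex and $G$-Lipschitz. Problem (3) of [1] has the optimal value

$$P^\star(\mathcal R)=\min_w\ \sum_{n=1}^N\ell_n\Big(\sum_{m\in\mathcal R}x_{n,m}^Tw_m\Big)+\frac\rho2\sum_{m\in\mathcal R}\|w_m\|^2. \tag{1}$$

**Prediction under attack.** In round $n$, each regular client observes $x_{n,m}$. The parties communicate, the server predicts $z_n$, and then $y_n$ is revealed. The data are arbitrary. Byzantine clients may collude and know all the data, including future labels. The regret is

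$$\mathrm{Reg}(\mathcal R)=\sum_{n=1}^N\ell_n(z_n)-P^\star(\mathcal R). \tag{2}$$

We compete with the value of (1), and make no claim about recovering its minimizer.

**Remark 1** (FEEDBACK IS NECESSARY). Take the hinge loss and two clients whose feature equals the label during training. On $K$ later samples, let their features be $+1$ and $-1$, and let the label equal the regular client's feature. Without these labels, the server has expected loss at least $K$ in one of the two cases, although $P^\star\le\rho/2$.

**Budgets.** Before the first round, each client announces a positive definite $r_m\times r_m$ matrix $V_m$ of one of two types.

- For an *energy budget*, $r_m=1$ and we write $\bar x=\|x\|$.
- For a *covariance budget*, $r_m=d_m$ and we write $\bar x=x$.

A client's data are *within budget* if $\sum_n\bar x_{n,m}\bar x_{n,m}^T\preceq V_m$. They are *$\delta$-spread* if $\bar x_{n,m}\bar x_{n,m}^T\preceq\delta V_m$ for every $n$. For example, features in $[-1,1]$ are within the energy budget $Nd_m$ and are $1/N$-spread. Nobody verifies the announcements.

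Let $Q_m=\|V_m^{1/2}g\|^2$, with distribution function $F_m$. For thresholds $a\in[0,\infty)^M$ and for $p\in[0,1]$, define

$$U(\mathcal R,a)=\sum_{m\in\mathcal R}a_m+\sum_{m=1}^M\mathbb E(Q_m-a_m)_+, \tag{3}$$

$$\Psi_m(p)=\inf_{t\ge0}\big\{pt+\mathbb E(Q_m-t)_+\big\}=\int_{1-p}^1F_m^{-1}(u)\,du. \tag{4}$$

The function $\Psi_m$ is continuous and concave. For $p>0$, the infimum is attained where $\mathbb P(Q_m>t)=p$.

## 3. BYZANTINE-RESILIENT DUAL PREDICTION

### 3.1. Regret in the dual domain

Once $y_n$ is revealed, the server picks $\theta_n\in[-1,1]$ with $G\theta_n\in\partial\ell_n(z_n)$. Thus $G\theta\in\mathbb R^N$ is a dual variable for (1), built one coordinate at a time. The next lemma is weak duality.

**Lemma 1.** *Any predictions satisfy*

$$\mathrm{Reg}(\mathcal R)\le G\sum_{n=1}^N\theta_nz_n+\frac{G^2}{2\rho}\sum_{m\in\mathcal R}\|X_m\theta\|^2. \tag{5}$$

*Proof.* Substitute $\ell_n(z)\ge\ell_n(z_n)+G\theta_n(z-z_n)$ into (1), and minimize over $w$. □

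### 3.2. A potential for each client

The last sum in (5) depends on $\mathcal R$. We will let each client offset the part of its own term that exceeds a threshold. For a scalar $a\ge0$ and a matrix $\Gamma\succeq0$, put

$$H(v,\Gamma)=\mathbb E\big(\|v+\Gamma^{1/2}g\|^2-a\big)_+,\qquad \Phi(s,\Gamma)=H(\bar s,\Gamma).$$

For an energy budget, this is a one-dimensional Gaussian integral. The reduction to collinear vectors and the constant $\pi/2$ below follow [12].

**Lemma 2.** *Given $s$ and $x$, let*

$$A=\tfrac12\big[\Phi(s+x,\Gamma)+\Phi(s-x,\Gamma)\big],\qquad u=\tfrac12\big[\Phi(s+x,\Gamma)-\Phi(s-x,\Gamma)\big].$$

*Then the following hold.*

*(i) $|u|\le A$, and $\Phi(s+\theta x,\Gamma)\le A+\theta u$ whenever $|\theta|\le1$.*

*(ii) $A\le\Phi(s,\Gamma+\frac\pi2\bar x\bar x^T)$.*

*(iii) If $\Gamma\succ0$, then $A\le\Phi(s,\Gamma+\bar x\bar x^T)+\frac a2(\bar x^T\Gamma^{-1}\bar x)^2$.*

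*Proof.* The function $H(\cdot,\Gamma)$ is nonnegative, even and convex. Hence $\Phi(\cdot,\Gamma)$ is nonnegative and convex for both types of budget, which gives (i).

Set $F(t)=H(\bar s+t\bar x,\Gamma)$, and let $\sigma$ be a fair sign. We claim that

$$A\le\mathbb EF(\sigma). \tag{6}$$

For a covariance budget, this is an identity. For an energy budget, we have $\|s\pm x\|^2=\bar s^2+\bar x^2\pm2s^Tx$ and $|s^Tx|\le\bar s\bar x$. It therefore suffices to show that $q\mapsto H(\sqrt q,\Gamma)$ is convex.

This is clear if $\Gamma=0$. Otherwise, $(\sqrt q+\sqrt\Gamma Z)^2$ has the law of $\Gamma\chi^2_{1+2J}$, where $J$ is Poisson with mean $q/(2\Gamma)$. The sequence $c_j=\mathbb E(\Gamma\chi^2_{1+2j}-a)_+$ is convex, because each step in $j$ adds an independent copy of $\Gamma\chi_2^2\ge0$ inside a convex function. The second derivative of $\mathbb Ec_J$ in the Poisson mean is $\mathbb E[c_{J+2}-2c_{J+1}+c_J]\ge0$. This proves (6).

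Next, $\mathbb EF(\sqrt\kappa Z)=\Phi(s,\Gamma+\kappa\bar x\bar x^T)$ for every $\kappa\ge0$. Write $Z=\sigma|Z|$ and apply Jensen's inequality to $|Z|$, whose mean is $\sqrt{2/\pi}$. This gives (ii).

For (iii), let $\lambda=\bar x^T\Gamma^{-1}\bar x$. Since $(q-a)_+=q-\min\{q,a\}$, the function $F$ is a quadratic minus a Gaussian average of a function with values in $[0,a]$. Center that function at $a/2$ and differentiate the Gaussian density four times. This yields

$$|F''''|\le\tfrac a2\lambda^2\,\mathbb E|Z^4-6Z^2+3|\le\tfrac{\sqrt{24}}2a\lambda^2.$$

The variables $\sigma$ and $Z$ share their first three moments, and their fourth moments are $1$ and $3$. Taylor's theorem gives $|\mathbb EF(\sigma)-\mathbb EF(Z)|\le\frac4{24}\sup|F''''|\le a\lambda^2/2$. □

### 3.3. Byzantine-resilient dual prediction method

The method has two settings: $(\kappa,\eta)=(\pi/2,0)$ for general data, and $(\kappa,\eta)=(1,\delta^{1/3})$ for $\delta$-spread data. Let $\Phi_m$ be the potential with threshold $\kappa a_m$. Client $m$ maintains

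$$s_{n,m}=\sum_{j\le n}\theta_jx_{j,m},\qquad \Gamma_{n,m}=\kappa\Big((1+\eta)V_m-\sum_{j\le n}\bar x_{j,m}\bar x_{j,m}^T\Big),$$

and reports

$$u_{n,m}=\tfrac12\big[\Phi_m(s_{n-1,m}+x_{n,m},\Gamma_{n,m})-\Phi_m(s_{n-1,m}-x_{n,m},\Gamma_{n,m})\big]. \tag{7}$$

The server keeps an account for each client, with opening balance

$$W_{0,m}=\Phi_m(0,\Gamma_{0,m})+\eta r_ma_m/2. \tag{8}$$

It clips the report of client $m$ to $[-W_{n-1,m},W_{n-1,m}]$, counting a missing report as zero. With $\hat u_{n,m}$ the clipped value, it sets

$$z_n=-\frac G{2\rho}\sum_{m=1}^M\hat u_{n,m},\qquad W_{n,m}=W_{n-1,m}+\theta_n\hat u_{n,m}. \tag{9}$$

> **Algorithm 1** Byzantine-Resilient Dual Prediction
>
> **Central server.** Open the accounts by (8). In round $n$:
> 1. Receive and clip the reports, and predict $z_n$ by (9).
> 2. Observe $y_n$, broadcast $\theta_n$, and update the accounts by (9).
>
> **Regular client $m$.** Announce $V_m$. In round $n$:
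> 1. Observe $x_{n,m}$, compute $\Gamma_{n,m}$, and send (7).
> 2. Receive $\theta_n$ and compute $s_{n,m}$.

When $a_m=0$, a regular client contributes $x_{n,m}^Tw_m$ with $w_m=-(G/\rho)s_{n-1,m}$. This is the primal recovery rule of [1]. A positive threshold makes the client hold back while its weights are small, so it needs a smaller opening balance.

## 4. PERFORMANCE ANALYSIS

The upper bound uses the first assumption below, and the lower bound uses the second.

**Assumption 1** (BUDGETS). *The data of every regular client are within budget. If $(\kappa,\eta)=(1,\delta^{1/3})$, they are also $\delta$-spread.*

**Assumption 2** (LOSS NEAR ZERO). *There are constants $c\in\mathbb R$, $G_0>0$, $L\ge0$ and $z_0>0$ such that, for $y=\pm1$,*

$$\ell(z;y)\ge c-G_0yz\ \ \text{for all }z,\qquad \ell(z;y)\le c-G_0yz+\tfrac L2z^2\ \ \text{for }|z|\le z_0.$$

*We call the loss locally linear if this holds with $G_0=G$ and $L=0$.*

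**Remark 2** (EXAMPLES). The hinge and absolute losses are locally linear. So is the Huber loss with slope $G<1$, which is what the dual box constraint of [1] makes of least squares. The logistic loss has $G=1$ and $(G_0,L)=(1/2,1/4)$.

The squared loss has $(G_0,L)=(1,1)$. It is not Lipschitz, but for $|y_n|\le Y$ our upper bounds hold with $G=2Y$. Run the method on the Huber loss with that slope, and clip the predictions to $[-Y,Y]$. The squared loss after clipping is at most the Huber loss before clipping, and the Huber benchmark is at most the squared one.

**Proof highlights in performance analysis.** Two facts drive the analysis.

- A Byzantine client can lose at most its opening balance, while a regular client is never clipped and ends with enough to cover its term in (5) above the threshold (Theorem 1).
- Features can be generated so that a client turns out to be regular exactly when its term in (5) falls in the upper tail of its distribution (Theorem 2).

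The two resulting bounds are convex duals of each other (Theorem 3).

**Theoretical results.** We begin with the guarantee for Algorithm 1.

**Theorem 1.** *Under Assumption 1, for every regular set and every attack,*

$$\mathrm{Reg}(\mathcal R)\le\frac{G^2}{2\rho}\Big[\kappa\,U(\mathcal R,a)+\eta\sum_{m=1}^M\Big(\operatorname{tr}V_m+\frac{r_ma_m}2\Big)\Big]. \tag{10}$$

*Proof.* Clipping and $|\theta_n|\le1$ keep every account nonnegative.

Fix a regular client and drop its index. Put $e_n=0$ in the first setting and $e_n=\frac a2(\bar x_n^T\Gamma_n^{-1}\bar x_n)^2$ in the second. In the second setting, $\Gamma_n\succeq\eta V$. The numbers $\bar x_n^TV^{-1}\bar x_n$ are at most $\delta$ and sum to at most $r$. Hence $\sum_ne_n\le ar\delta/(2\eta^2)=\eta ra/2$.

We show by induction that

$$W_n\ge\Phi(s_n,\Gamma_n)+\sum_{j>n}e_j. \tag{11}$$

The case $n=0$ follows from (8). Let $A_n$ be the quantity $A$ of Lemma 2 at $(s_{n-1},x_n,\Gamma_n)$. The induction hypothesis and Lemma 2 give

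$$W_{n-1}\ge A_n+\sum_{j>n}e_j\ge|u_n|.$$

So the report is not clipped, and Lemma 2(i) yields (11).

In particular, $W_{N,m}\ge\|X_m\theta\|^2-\kappa a_m$ for $m\in\mathcal R$. By (5) and (9),

$$\frac{2\rho}{G^2}\mathrm{Reg}(\mathcal R)\le\sum_{m=1}^M(W_{0,m}-W_{N,m})+\sum_{m\in\mathcal R}\|X_m\theta\|^2\le\sum_{m=1}^MW_{0,m}+\kappa\sum_{m\in\mathcal R}a_m.$$

Finally, $\Phi_m(0,\Gamma_{0,m})=\kappa\mathbb E((1+\eta)Q_m-a_m)_+$, which is at most $\kappa\mathbb E(Q_m-a_m)_++\eta\operatorname{tr}V_m$ in both settings. □

In the next theorem, a protocol may be randomized, may know $N$, and may transmit all the features.

**Theorem 2.** *Let Assumption 2 hold, and fix the budgets and $\delta,\varepsilon>0$. Let $\nu$ be a distribution on subsets of $[M]$, and put*

$$p_m=\nu\{\mathcal S:m\in\mathcal S\},\qquad\Lambda=\max_{\mathcal S\in\operatorname{supp}\nu}\sum_{m\in\mathcal S}\lambda_{\max}(V_m).$$

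*There are a horizon $N$ and a finitely supported joint distribution of data and regular sets with the following properties. All clients' data are within budget and $\delta$-spread. The set $\mathcal R$ lies in $\operatorname{supp}\nu$, and its law is within $\varepsilon$ of $\nu$ in total variation. If the Byzantine clients run the prescribed protocol on their data, then every protocol has*

$$\mathbb E\,\mathrm{Reg}(\mathcal R)\ge\frac{G_0^2}{2(\rho+L\Lambda)}\Big(\sum_{m=1}^M\Psi_m(p_m)-\varepsilon\Big). \tag{12}$$

*Proof.* A client with an energy budget will use only one feature coordinate, so we may treat all budgets as covariance budgets. Fix $\beta\in(0,1)$. Let $T\ge\max_mr_m/\delta$ be a large common multiple of the $r_m$, and set $h=2^{-T}$.

*Step 1: a reference walk for each client.* Let $v_{m,1},\dots,v_{m,T}$ cycle through the columns of $\sqrt{(1-\beta)r_m/T}\,V_m^{1/2}$. For $\sigma\in\{\pm1\}^T$, put

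$$Y_m(\sigma)=\Big\|\sum_{t=1}^T\sigma_tv_{m,t}\Big\|^2.$$

For uniform $\sigma$, we have $\mathbb EY_m^2\le3(\operatorname{tr}V_m)^2$. By the central limit theorem, $Y_m$ converges in law to $(1-\beta)Q_m$ as $T\to\infty$.

Choose distributions $\nu_T\to\nu$ on $\operatorname{supp}\nu$ whose masses are multiples of $h$, and let $p_{T,m}$ be their marginals. Let $\mathcal A_m$ consist of the $2^Tp_{T,m}$ strings with the largest $Y_m$, breaking ties arbitrarily. Quantile functions converge almost everywhere, so (4) and Fatou's lemma give

$$\liminf_{T\to\infty}\mathbb E[Y_m\mathbf 1_{\mathcal A_m}]\ge(1-\beta)\Psi_m(p_m). \tag{13}$$

For a string $\sigma$ of length at most $T$, let $f_m(\sigma)$ be the fraction of its completions that lie in $\mathcal A_m$. If $\sigma$ is shorter than $T$, appending a sign gives

$$f_m(\sigma,\pm1)=f_m(\sigma)\pm D_m(\sigma)$$

for some number $D_m(\sigma)$. All values of $f_m$ and $D_m$ are integer multiples of $h$.

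*Step 2: one label stream drives all the walks.* Let the labels be independent fair signs. We maintain a distribution $\mu$ on sets, initially $\nu_T$, with marginals $q_m=\mu\{\mathcal S:m\in\mathcal S\}$. We also maintain a string $\sigma^m$ for each client, initially empty. While this string has length $t-1<T$, the client is in *phase $t$*. Once it has length $T$, the client is finished and its features are zero. Each round is of one of two kinds.

(a) Suppose some unfinished client has $D_m(\sigma^m)=0$. Take the first such client, in phase $t$ say. Give it the feature $v_{m,t}$, give all other clients zero, and append $y_n$ to $\sigma^m$.

(b) Otherwise, if $\mu$ is not a point mass, take the first two sets $\mathcal S,\mathcal S'$ of positive mass in a fixed order. Put $\xi_m=\mathbf 1\{m\in\mathcal S\}-\mathbf 1\{m\in\mathcal S'\}$. A client in phase $t$ receives

$$x_{n,m}=\frac{h\,\xi_m}{D_m(\sigma^m)}\,v_{m,t}.$$

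Then add $hy_n$ to $\mu(\mathcal S)$ and subtract it from $\mu(\mathcal S')$. This changes $q_m$ by $h\xi_my_n$. If $q_m$ has reached $f_m(\sigma^m)\pm D_m(\sigma^m)$, append the corresponding sign to $\sigma^m$.

When neither case applies, the process stops and all later features are zero. The features of round $n$ depend only on $y_1,\dots,y_{n-1}$. They are $\delta$-spread, because $|h\xi_m/D_m|\le1$.

Each phase starts with $q_m=f_m(\sigma^m)$. If $D_m(\sigma^m)\ne0$, the rounds of kind (b) with $\xi_m\neq0$ move $q_m$ as a simple random walk with step $h$. The phase ends when this walk is $k=|D_m(\sigma^m)|/h$ steps from its start, and until then $0<q_m<1$. In either kind of phase, the appended sign $\sigma^m_t$ is fair given the history at the start of the phase. Moreover, the phase adds exactly $\sigma^m_tv_{m,t}$ to $\sum_ny_nx_{n,m}$.

The vector $\mu$ is a bounded martingale, so it converges. Hence there are almost surely finitely many rounds of kind (b). There are at most $MT$ rounds of kind (a). The process therefore stops, with $\mu$ concentrated on a single set, which we declare to be $\mathcal R$. This set has law $\nu_T$. Every $q_m$ is then $0$ or $1$, so every client is finished. Consequently,

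$$\sigma^m\text{ is uniform},\qquad\Big\|\sum_ny_nx_{n,m}\Big\|^2=Y_m(\sigma^m),\qquad m\in\mathcal R\iff\sigma^m\in\mathcal A_m. \tag{14}$$

*Step 3: budgets and horizon.* Phase $t$ adds $\zeta_tv_{m,t}v_{m,t}^T$ to $\sum_nx_{n,m}x_{n,m}^T$. In case (a), $\zeta_t=1$. In case (b), $\zeta_t=\tau/k^2$, where $\tau$ is the exit time of a simple random walk from $(-k,k)$. This time has mean $k^2$ and variance $\frac23k^2(k^2-1)$. So $\zeta_t$ has conditional mean $1$ and conditional variance at most $1$.

Client $m$ stays within budget if, for each of its $r_m$ columns, the average of the corresponding $T/r_m$ values of $\zeta_t$ is at most $1+\beta$. By Chebyshev's inequality, some budget is exceeded with probability at most $\sum_mr_m^2/(T\beta^2)$.

Choose $N$ so that the process stops by round $N$ with probability at least $1-1/T$. The data are the first $N$ rounds, except that all features are set to zero from the first round that would exceed a budget. The set $\mathcal R$ is still defined by the unmodified process.

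Let $\Omega$ be the event that the process stops by round $N$, no budget is exceeded, and $Y_m(\sigma^m)\le\sqrt T$ for all $m$. By the bounds above and Markov's inequality, $\mathbb P(\Omega)\to1$ as $T\to\infty$.

*Step 4: regret.* All clients run the prescribed protocol, so $z_n$ depends only on earlier labels and the protocol's coins. For each value of the coins, Assumption 2 shows that the server's expected total loss is at least $Nc$.

On $\Omega$, evaluate the objective in (1) at $w_m=G_0X_my/(\rho+L\Lambda)$, where $y$ is the label vector. The resulting predictions are uniformly $O(T^{-1/4})$, and so lie in $[-z_0,z_0]$ for large $T$. Since $\|\sum_{m\in\mathcal R}X_m^Tw_m\|^2\le\Lambda\sum_{m\in\mathcal R}\|w_m\|^2$, we obtain

$$P^\star(\mathcal R)\le Nc-\frac{G_0^2}{2(\rho+L\Lambda)}\sum_{m\in\mathcal R}Y_m(\sigma^m).$$

Off $\Omega$, the choice $w=0$ gives $P^\star(\mathcal R)\le Nc$. By (14) and the Cauchy–Schwarz inequality,

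$$\mathbb E\,\mathrm{Reg}(\mathcal R)\ge\frac{G_0^2}{2(\rho+L\Lambda)}\sum_{m=1}^M\Big(\mathbb E[Y_m\mathbf 1_{\mathcal A_m}]-\sqrt{3\,\mathbb P(\Omega^c)}\,\operatorname{tr}V_m\Big).$$

Take $\beta$ small and then $T$ large, and apply (13). □

Now fix the budgets and a family $\mathcal F$ of possible regular sets, with every client in at least one member. Call a profile $(c_{\mathcal R})_{\mathcal R\in\mathcal F}$ *achievable* if, for every $\varepsilon>0$, there is a $\delta>0$ with the following property. For every $N$, some protocol guarantees

$$\mathbb E\,\mathrm{Reg}(\mathcal R)\le\frac{G^2}{2\rho}(c_{\mathcal R}+\varepsilon)$$

for all $\mathcal R\in\mathcal F$, all $\delta$-spread regular data within budget, and all attacks.

**Theorem 3.** *For a locally linear loss, a profile is achievable if and only if there is an $a\in[0,\infty)^M$ with $c_{\mathcal R}\ge U(\mathcal R,a)$ for all $\mathcal R\in\mathcal F$. Algorithm 1 therefore attains every achievable profile. The least achievable constant profile is*

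$$\min_{a\ge0}\max_{\mathcal R\in\mathcal F}U(\mathcal R,a)=\max_{p\in\operatorname{conv}\{\mathbf 1_{\mathcal R}:\mathcal R\in\mathcal F\}}\ \sum_{m=1}^M\Psi_m(p_m). \tag{15}$$

*Proof.* Let $\mathcal U$ be the set of profiles that dominate $U(\cdot,a)$ for some $a$. By Theorem 1, its members are achievable. It is convex, because $U$ is convex in $a$. It is closed, because $U$ is continuous and $U(\mathcal R,a)\ge a_m$ for $m\in\mathcal R$. It is also closed under increasing any coordinate.

By the separation theorem, a profile lies in $\mathcal U$ if and only if every distribution $\nu$ on $\mathcal F$, with marginals $p$, satisfies

$$\sum_{\mathcal R}\nu(\mathcal R)c_{\mathcal R}\ \ge\ \inf_{a\ge0}\sum_{\mathcal R}\nu(\mathcal R)U(\mathcal R,a)=\sum_{m=1}^M\Psi_m(p_m).$$

Every achievable profile satisfies these inequalities, by Theorem 2 with $\varepsilon\to0$. Applying the same equivalence to constant profiles gives (15). □

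The price of the attack follows. Recall that $\mathbb P(|Z|>t_B)=1/(B+1)$, and let

$$C_B=\mathbb E[Z^2\mid|Z|>t_B]=1+2(B+1)t_B\varphi(t_B). \tag{16}$$

The hazard rate of $Z^2$ is at least $1/2$, so $t_B^2\le C_B\le t_B^2+2\le2\ln(B+1)+2$. Since $t_B^2\sim2\ln B$, also $C_B\sim2\ln B$.

**Corollary 1** (EXACT PRICE). *Suppose that at most $B$ clients are Byzantine, and that the regular clients have energy budgets summing to at most $E$. Ignore any client that announces more than $E$, and set $a_m=t_B^2V_m$. Under Assumption 1,*

$$\mathrm{Reg}(\mathcal R)\le\frac{G^2E}{2\rho}\Big[\kappa C_B+\eta(B+1)\big(1+t_B^2/2\big)\Big]. \tag{17}$$

*The bracket equals $\frac\pi2C_B$ for general data, and tends to $C_B$ for $\delta$-spread data as $\delta\to0$. Conversely, fix a locally linear loss, any $\delta>0$, and any number $R\ge1$ of regular clients. Then no protocol achieves a factor smaller than $C_B$ for all horizons and announcements.*

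*Proof.* The retained budgets sum to at most $(B+1)E$. Hence

$$U(\mathcal R,a)\le E\big[t_B^2+(B+1)\mathbb E(Z^2-t_B^2)_+\big]=C_BE,$$

and (17) follows from (10).

For the converse, let $B+1$ clients announce $(1-\varepsilon)E$ each, and let one of them, chosen uniformly, be regular. Any other clients are always regular and share the budget $\varepsilon E$. Then $\sum_m\Psi_m(p_m)\ge(1-\varepsilon)C_BE$, and Theorem 2 applies. □

Since $C_0=1$, the number $C_B$ is exactly the ratio of the minimax regrets with and without the attack, in the limit $\delta\to0$. Knowledge of the covariances can lower this ratio.

**Corollary 2** (EQUAL BUDGETS). *Let the loss be locally linear. Let all $M=R+B$ clients have the same budget $V$, and let $\mathcal F$ consist of the sets of size $R$. Put $Q=\|V^{1/2}g\|^2$, and choose $t$ with $\mathbb P(Q>t)=R/M$. The ratio of (15) to its attack-free value $R\operatorname{tr}V$ is*

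$$\frac{\mathbb E[Q\mid Q>t]}{\mathbb EQ}\le1+\sqrt{\frac{2B}R}\,\frac{\|V\|_F}{\operatorname{tr}V}.$$

*Proof.* The marginals sum to $R$, so by concavity (15) equals $M\Psi(p)$ with $p=R/M$. Moreover,

$$\Psi(p)-p\,\mathbb EQ=\operatorname{Cov}(Q,\mathbf 1\{Q>t\})\le\sqrt{2p(1-p)}\,\|V\|_F.$$

Dividing by $p\operatorname{tr}V$ finishes the proof. □

For isotropic blocks of dimension $d_0$, the ratio is thus at most $1+\sqrt{2B/(Rd_0)}$. Finally, most of the labels are not needed.

**Corollary 3** (FEW LABELS). *In the setting of Corollary 1, let the data be fixed in advance, with $\|x_{n,m}\|^2\le V_m/N$ for regular clients. Let $E=N$ and $\rho=\rho_0N$, and let $k$ divide $N$. A server that sees only $k$ labels can predict all $N$ samples with*

$$\frac1N\,\mathbb E\,\mathrm{Reg}(\mathcal R)\le\frac\pi2\cdot\frac{C_BG^2}{2\rho_0k}.$$

*For fixed $B$, the factor $\pi/2$ can be replaced by $1+O(k^{-1/3})$.*

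*Proof.* Split the samples into $k$ blocks of length $b=N/k$. Use Algorithm 1 with regularization $\rho/b$ and budgets $V_m/b$. Within a block, freeze the state and treat each sample as if it were the next one. After the block, draw one of its samples uniformly, obtain its label, and update on that sample alone.

The drawn samples form a run of Algorithm 1 on data that are within budget and $1/k$-spread. Let $w^\star$ solve (1), let $z_n^\star$ be its predictions, and let $C$ be the bracket in (17). On every path,

$$\sum_{n\text{ drawn}}\big[\ell_n(z_n)-\ell_n(z_n^\star)\big]\le\frac\rho{2b}\|w^\star\|^2+\frac{CG^2E}{2\rho}.$$

Each draw is uniform given the predictions in its block. Multiplying by $b$ and taking expectations gives $\mathbb E\,\mathrm{Reg}(\mathcal R)\le bCG^2E/(2\rho)$. □

**Remark 3** (SCOPE OF THE EXACT CONSTANTS). The constants are exact for each locally linear loss, and hence for the class of Lipschitz convex losses. For the logistic and squared losses, Theorem 2 matches Corollary 1 up to an absolute factor when $\rho\ge E$. We do not determine the minimax regret for these two losses more precisely. Also, the attack spends the budgets unevenly over time, so we do not claim that $C_B$ is exact under the stronger per-sample bound of Corollary 3.

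## 5. NUMERICAL VALUES

The table evaluates (16); no simulation is involved. Its last row is the limiting factor that Theorem 1 gives with zero thresholds, that is, for ordinary online gradient descent protected by accounts.

| $B$ | 0 | 1 | 2 | 9 | 99 | 999 |
|---|---|---|---|---|---|---|
| $t_B$ | 0 | 0.674 | 0.967 | 1.645 | 2.576 | 3.291 |
| Exact price $C_B$ | 1 | 1.86 | 2.45 | 4.39 | 8.45 | 12.70 |
| Bound with $a=0$ | 1 | 2 | 3 | 10 | 100 | 1000 |

The worst case has one regular client holding almost all the energy. Balanced systems pay less. For the sizes $R=8$ and $B=2$ used in [1], Corollary 2 gives $1.245$ with equal energy budgets, and less than $1.16$ with isotropic blocks of 20 features.

## 6. CONCLUSION AND FUTURE WORK

With label feedback, a server can match the value of the robust vertical FL problem without identifying the regular clients. Under energy budgets, the attack costs exactly the factor $C_B$, and one account and one threshold per client attain every achievable guarantee. It remains to find the exact price for the logistic and squared losses with scalar messages, and for clients that do not know their budgets in advance.
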